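# ALGORITHMIC EQUIVALENCE FOR THE LEAST-DISTANCE PROBLEM: A SHORT PROOF

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

A short proof is given of the theorem of Cottle and Djang relating Wolfe's least-distance algorithm to the "symmetric" algorithm of van de Panne and Whinston. If the two methods start from the same data point of least norm and break ties alike, they visit the same feasible points and make the same 1 × 1 principal pivots, apart from order. Their tableaux differ only where Wolfe's is infeasible. The proof uses neither pivot formulas nor a nondegeneracy assumption. An example shows that the proviso on ties cannot be omitted.

## 1. Introduction

This paper reconsiders the main result of Cottle and Djang [2, Theorem 4.1], which compares two quadratic programming methods point by point, tableau by tableau, and pivot by pivot. All three comparisons are derived here from one observation: at every step the two methods move along the same line of solutions of the Kuhn-Tucker equations.

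### The problem

Let $P_1,\dots,P_m$ be distinct nonzero points of $E^n$, forming the columns of a matrix $P$, and let $e$ be a vector of ones. The least-distance problem (LDP) is

$$\text{minimize } \tfrac12\|Pw\|^2\quad\text{subject to}\quad e^Tw=1,\quad w\ge0 .$$

The methods to be compared are Wolfe's algorithm [8] and the "S-algorithm" of van de Panne and Whinston [7].

### Earlier work

The proof in [2] first works out the structure of the tableaux. For this it uses Keller's theorem on the invariance of nullity, the preservation of bisymmetry and semidefiniteness under pivoting, a duplicate column property, and column-sum identities. It then computes the effect of each pivot and compares coordinates.

Best [1] showed that several methods of convex quadratic programming, including that of van de Panne and Whinston, are instances of one general algorithm and so produce the same points. This extended work of Goldfarb [6] and Djang [4] on the positive definite case. (This account follows the abstract of [1]; the proofs in these three works have not been compared with ours.) An equivalence of that generality does not by itself exclude 2 × 2 pivots, since their absence depends on the starting rule of the LDP. See Remark 2 below.

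The ingredients used here are known. Affine independence and descent of the norm underlie Wolfe's convergence proof [8]; compare also [3, Lemma 1]. The idea that equivalent methods merely solve the same linear equations in different ways is stressed by Best. Closest to our argument is Section 2.3 of Forsgren, Gill and Wong [5]. There the search directions form a one-dimensional space that may be normalized by a primal or a dual component, and Proposition 2.2 is a general form of our identity (4).

The contribution of this paper is to show how little is needed for the whole theorem. One short lemma replaces the structure theory of the tableaux, and one inner product replaces the pivot calculations. No result of the cited papers is assumed.

### Outline

Section 2 describes the algorithms. Section 3 shows that the required tableaux exist. Section 4 proves the equivalence. The appendix deals with degenerate ties.

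## 2. Description of the Algorithms

**a. Tableaux.** Both methods operate on the system

$$y=P^TPw-\lambda e,\qquad \sigma=e^Tw-1. \tag{1}$$

(In [2], $\lambda$ and $\sigma$ are called $y_{m+1}$ and $w_{m+1}$.) A *solution* is a triple $z=(w,y,\lambda)$ satisfying (1) with $\sigma=0$. It is *feasible* if $w\ge0$.

A *tableau* is the system (1) solved for $m+1$ "basic" variables in terms of the others. Thus a tableau is determined by its set of basic variables, and it exists exactly when their columns in (1) are linearly independent. A pivot entry is nonzero exactly when the tableau to which the pivot would lead exists.

For $K\subseteq\{1,\dots,m\}$, let $T(K)$ be the tableau, if there is one, whose basic variables are

$$\lambda,\qquad w_j\ (j\in K),\qquad y_j\ (j\notin K).$$

Its *basic solution* $z(K)$ is obtained by setting the other variables to zero. To *pivot on* $j$ is to make the 1 × 1 principal pivot exchanging $w_j$ and $y_j$. We write $K+t$ for $K\cup\{t\}$ and $K-s$ for $K\setminus\{s\}$.

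Wolfe's starting array $\begin{pmatrix}0&e^T\\ e&P^TP\end{pmatrix}$ is the matrix of (1) written with $\sigma+1$ and $-\lambda$ in place of $\sigma$ and $\lambda$. As in [2], we identify the two formats. To recover his geometric language, put $X=Pw$. At $z(K)$ we have $w^Ty=0$, so $\lambda=\|X\|^2$ and $y_j=(P_j-X)^TX$. The equations $y_j=0$ $(j\in K)$ then say that $X$ has least norm in the affine hull of $\{P_j:j\in K\}$.

**b. Steps common to both methods.** Choose a data point $P_i$ of least norm and pass from (1) to $T(\{i\})$. Each *major cycle* begins with a tableau $T(J)$ and its basic solution. If $y\ge0$, stop. Otherwise choose $t$ with $y_t$ most negative, and continue as follows.

**c. Wolfe's algorithm.** Pivot on $t$. Then repeat the following step, in which $\bar w$ is the $w$-part of the basic solution of the current tableau.

- If $\bar w\ge0$, replace $w$ by $\bar w$ and end the major cycle.
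- Otherwise perform a *minor cycle*. Let $s$ attain the minimum
$$\bar\theta=\min\Big\{\frac{w_j}{w_j-\bar w_j}:\ \bar w_j<w_j\Big\}, \tag{2}$$
replace $w$ by $w+\bar\theta(\bar w-w)$, and pivot on $s$.

**d. The S-algorithm.** Repeat the following step. Raise the nonbasic variable $w_t$ from its current value, holding the other nonbasic variables at zero, until it is *blocked* by $y_t$ or a decreasing basic $w_s$ reaching zero.

- If $y_t$ blocks, alone or in a tie, pivot on $t$ (an *in-pivot*) and end the major cycle.
- Otherwise some $w_s$ blocks. Pivot on $s$ (an *out-pivot*), leaving $w_t$ at the value reached. This is a *minor cycle*.

Should the entry required for an out-pivot be zero, the method prescribes a 2 × 2 *exchange-pivot* instead. We shall prove that this never happens.

**e. Ties.** We say that the methods *break ties alike* if they follow the rules above and make the same choice whenever offered the same candidates for $i$, $t$ or $s$.

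The flowchart of Wolfe's method in [2] has the strict test "$\bar w_j>0$ for all basic $w_j$" where we have $\bar w\ge0$. The two tests agree under the nondegeneracy assumption used in Section 4 of [2], namely that the basic $w_j$ of the S-algorithm are always positive. Our version extends the comparison to degenerate problems, where it can fail with the strict test (see the appendix).

## 3. Analysis of the Tableaux

**a. Initialization.** In (1), the entry for a pivot on $i$ is $\|P_i\|^2>0$. After that pivot, the entry for exchanging $\sigma$ and $\lambda$ is $\|P_i\|^{-2}>0$. Hence two 1 × 1 principal pivots lead to $T(\{i\})$, whose basic solution is feasible and has $Pw=P_i$. These are Wolfe's initial pivots. The initial block pivot of the S-algorithm is their product and, as in [2], is regarded as carried out in this way.

**b. Existence of the later tableaux.** By (1), every solution satisfies

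$$d^Ty=(Pd)^TPw\qquad\text{whenever } e^Td=0. \tag{3}$$

Call $K$ *independent* if the points $P_j$ $(j\in K)$ are affinely independent. This means that $d=0$ is the only vector supported on $K$ with $e^Td=0$ and $Pd=0$. Subsets of independent sets are independent.

**Lemma 3.1.** *Let $K$ be nonempty and independent. Then $T(K)$ exists. Moreover, if $y_t\ne0$ at $z(K)$, then $K+t$ is independent.*

*Proof:* A linear relation among the proposed basic columns is a triple $(d,v,\mu)$ with $v=P^TPd-\mu e$ and $e^Td=0$, where $d$ is supported on $K$ and $v$ vanishes on $K$. Then $0=d^Tv=\|Pd\|^2$, so $d=0$. Now $v=-\mu e$ vanishes on the nonempty set $K$, so $\mu=0$ and $v=0$. Thus $T(K)$ exists.

Next let $d$ be supported on $K+t$, with $e^Td=0$ and $Pd=0$. At $z(K)$, equation (3) reads $d_ty_t=0$. Hence $d_t=0$, and the independence of $K$ gives $d=0$. ∎

*Remark.* The entry for a pivot on $j$ in $T(K)$ is never negative. Indeed, if the nonbasic member of the pair $w_j,y_j$ is raised by one, that entry equals $\Delta w^T\Delta y=\|P\Delta w\|^2$. So testing whether it is positive, as in [2], is the same as testing whether it is nonzero.

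## 4. Equivalence of the Two Methods

Let the methods break ties alike. Suppose they begin a major cycle with the same tableau $T(J)$, where $J$ is nonempty and independent and $z(J)$ is feasible. Suppose also that every change of $w$ so far has strictly reduced $\|Pw\|$. All this holds after initialization.

Either both methods stop, or both choose the same $t$. In the latter case $J+t$ is independent by Lemma 3.1, and therefore

> $T(K)$ exists for every nonempty $K\subseteq J+t$.

For $B\subseteq J$, define

$$L(B)=\{\text{solutions with } y_j=0 \text{ for } j\in B \text{ and } w_j=0 \text{ for } j\notin B+t\}.$$

Once Wolfe's method has pivoted on $t$, the following condition holds with $B=J$.

> **(H)** The set $B\subseteq J$ is nonempty. The S-algorithm holds $T(B)$ and a feasible solution $z\in L(B)$ with $y_t<0$. Wolfe's method holds $T(B+t)$ and the same vector $w$.

We follow one step of each method, assuming (H).

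**The common line.** The set $L(B)$ is the line traced by varying $w_t$ in $T(B)$ with the other nonbasic variables at zero. It contains $z$, and it also contains Wolfe's basic solution $\bar z=z(B+t)$. These two points are distinct, because $y_t<0=\bar y_t$. Since $w_t$ parametrizes the line, the vector $d=\bar w-w$ has $d_t\ne0$.

Applying (3) at $\bar z$ and at $z$ gives $(Pd)^TP\bar w=0$ and $(Pd)^TPw=d_ty_t$. Subtracting,

$$\|Pd\|^2=-d_ty_t . \tag{4}$$

The right side is nonzero, so $Pd\ne0$ and $d_t>0$. Consequently, in raising $w_t$ the S-algorithm runs through the points

$$z+\theta(\bar z-z),\qquad\theta\ge0.$$

Along this ray $y_t$ takes the value $(1-\theta)y_t$, so it blocks at $\theta=1$. A decreasing $w_j$, which must have $j\in B$, blocks at $\theta=w_j/(w_j-\bar w_j)$. These are exactly Wolfe's ratios (2).

Since $Pd$ is orthogonal to $P\bar w$, we also have

$$\|P(w+\theta d)\|^2=\|P\bar w\|^2+(1-\theta)^2\|Pd\|^2 .$$

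The step has $0\le\theta\le1$, so if it changes $w$ it strictly reduces $\|Pw\|$.

**Case A: $\bar w\ge0$.** No ratio is less than 1, so $y_t$ blocks. The S-algorithm moves to $\bar z$ and pivots on $t$, while Wolfe's method accepts $\bar w$. Both end the major cycle with $T(B+t)$ and its feasible basic solution. The suppositions made at the start of this section hold again.

**Case B: $\bar w$ has a negative component.** Then $\bar\theta<1$. Both methods select the same $s\in B$ and move to $w'=w+\bar\theta d$. The new solution is feasible and has $w'_s=0$, so it lies in $L(B-s)$. Also $y'_t=(1-\bar\theta)y_t<0$.

Suppose $B-s$ were empty. Then $w'_t=1$ and $Pw'=P_t$. Since $w_t$ was zero when the major cycle began, $w$ has changed at least once. Descent then gives $\|P_t\|<\|P_i\|$, contrary to the choice of the starting point.

Hence $B-s$ is nonempty, and both $T(B-s)$ and $T(B-s+t)$ exist. Both methods therefore pivot on $s$, with no exchange-pivot, and (H) holds for $B-s$.

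**Completion of the argument.** Case B shrinks $B$, so Case A occurs after some number $k\ge0$ of minor cycles. Let $s_1,\dots,s_k$ be the deleted indices, and put $B_r=J\setminus\{s_1,\dots,s_r\}$. The major cycle is described by the following diagram, in which each arrow is labeled by its pivot.

$$\begin{array}{ccccccc}
T(B_0)&\xrightarrow{\ s_1\ }&T(B_1)&\xrightarrow{\ s_2\ }&\cdots&\xrightarrow{\ s_k\ }&T(B_k)\\[2pt]
\downarrow{\scriptstyle t}&&&&&&\downarrow{\scriptstyle t}\\[2pt]
T(B_0+t)&\xrightarrow{\ s_1\ }&T(B_1+t)&\xrightarrow{\ s_2\ }&\cdots&\xrightarrow{\ s_k\ }&T(B_k+t)
\end{array}$$

The S-algorithm goes across and then down. Wolfe's method goes down and then across. Its $k$ intermediate tableaux $T(B_r+t)$, $r<k$, are those at which Case B occurred, so their basic solutions are infeasible.

By induction this describes every major cycle. Each one strictly reduces $\|Pw\|$ in its last step, so no set $J$ recurs. The methods therefore stop together, at a solution with $w\ge0$, $y\ge0$ and $w^Ty=0$. These are the Kuhn-Tucker conditions of the LDP. ∎

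We have proved the following form of the theorem of Cottle and Djang.

**Theorem 4.1.** *Let the S-algorithm and Wolfe's algorithm be applied to the LDP, starting from the same data point of least norm and breaking ties alike (Section 2e). Then both reach an optimal solution in finitely many steps, and:*

1. *They generate the same sequence of feasible vectors $w$, and hence of points $Pw$.*
2. *After equal numbers of pivots their tableaux coincide, except when Wolfe's method, within a major cycle, holds a tableau with an infeasible basic solution. Each method then performs a minor cycle, and the two minor cycles reach the same feasible point and delete the same index.*
3. *Both use only 1 × 1 principal pivots, and they use the same ones. Within a major cycle, Wolfe's order is $t,s_1,\dots,s_k$ and that of the S-algorithm is $s_1,\dots,s_k,t$.*

*Under the nondegeneracy assumption of [2], these conclusions also hold with Wolfe's strict feasibility test.*

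For the last sentence, note that in Case A the point $\bar z$ is the next basic solution of the S-algorithm. Under nondegeneracy it therefore passes the strict test. In Case B it fails both tests.

**Example** (Wolfe's, as presented in [2]). Let $P_1=(0,2)$, $P_2=(3,0)$, $P_3=(-2,1)$. The second major cycle has $J=\{1,2\}$ and $t=3$, with

$$w=(\tfrac9{13},\tfrac4{13},0),\qquad \bar w=(-\tfrac37,\tfrac47,\tfrac67).$$

Case B gives $s=1$, $\bar\theta=\frac{21}{34}$ and $w'=(0,\frac8{17},\frac9{17})$. Case A then gives the optimum $(0,\frac{11}{26},\frac{15}{26})$. Between $T(\{1,2\})$ and $T(\{2,3\})$, the S-algorithm passes through $T(\{2\})$ and Wolfe's method through $T(\{1,2,3\})$.

**Remarks.**

1. The only property of $t$ used in the proof is $y_t<0$. The theorem thus holds for any rule for choosing such an index, provided both methods use it.

2. The least-norm start was used only to show that $B-s$ is nonempty, and it cannot be replaced by an arbitrary start. Take $P_1=2$ and $P_2=1$ in $E^1$, and start at $P_1$. Then $\bar w=(-1,2)$, so $w_1$ blocks. Since $T(\emptyset)$ does not exist, an exchange-pivot is required.

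## Appendix: Degenerate Ties

Suppose the S-algorithm resolves ties in favor of $y_t$ while Wolfe's method uses the strict test, as in the flowcharts of [2]. On a degenerate problem, even part 1 of the theorem can then fail. Take

$$P_1=(1,1,1),\quad P_2=(-4,0,1),\quad P_3=(20,0,1),\quad P_4=(0,-2,0).$$

Both methods start at $P_1$, choose $t=2$, and reach $X=(-\frac2{13},\frac{10}{13},1)$. Here $P_3^TX=-\frac{27}{13}$ and $P_4^TX=-\frac{20}{13}$, so both choose $t=3$. They reach $X=(0,0,1)$ with $w=(0,\frac56,\frac16,0)$, where $w_1$ and $y_3$ vanish simultaneously. The S-algorithm retains the index 1, whereas the strict test causes Wolfe's method to delete it. Both then choose $t=4$.

- The S-algorithm moves toward the origin, whose weights are $(2,-\frac{19}{12},-\frac5{12},1)$. The variable $w_1$ increases and does not block. The variable $w_3$ blocks at $\theta=\frac27$, giving the point $(0,0,\frac57)$.
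- Wolfe's method accepts the weights $(0,\frac23,\frac2{15},\frac15)$ of $z(\{2,3,4\})$, giving the point $(0,-\frac25,\frac45)$.

The two sequences of points differ. Some hypothesis, such as nondegeneracy or a common treatment of ties, is therefore necessary.

If one prefers to discard zero weights, both methods may end each major cycle by pivoting on the indices of the basic $w_j$ that vanish, in the same order. The index set remains nonempty and independent, so these pivots exist by Lemma 3.1, and they leave the basic solution unchanged. The next major cycle again starts from a common tableau, and the argument of Section 4 applies to it.

## REFERENCES

[1] M.J. Best, "Equivalence of some quadratic programming algorithms," *Mathematical Programming* 30 (1984), 71-87.

[2] R.W. Cottle and A. Djang, "Algorithmic equivalence in quadratic programming I: A least-distance programming problem," Technical Report 76-26, Department of Operations Research, Stanford University (1976).

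[3] Y. Disser and N. Mosis, "Wolfe's minimum-norm-point method generalizes the simplex method," arXiv:2611.12680 (2026).

[4] A. Djang, "Algorithmic equivalence in quadratic programming," Dissertation, Stanford University.

[5] A. Forsgren, P.E. Gill and E. Wong, "Primal and dual active-set methods for convex quadratic programming," *Mathematical Programming* 159 (2016), 469-508. Numbering as in arXiv:1503.08349.

[6] D. Goldfarb, "Extensions of Newton's method and simplex methods for solving quadratic programs," in *Numerical Methods for Non-linear Optimization*, Ed. F.A. Lootsma, Academic Press, London (1972).

[7] C. van de Panne and A. Whinston, "The symmetric formulation of the simplex method for quadratic programming," *Econometrica* 37 (1969), 507-527.

[8] P. Wolfe, "Algorithm for a least-distance programming problem," *Mathematical Programming Study* 1 (1974), 190-205.
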